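# PATHOLOGY ON GAME TREES: AN ALL-OR-NOTHING LAW FOR ARBITRARY DECISION RULES ON G(m,n)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Depth-limited search chooses a move from imperfect evaluations of the positions at its horizon. Nau showed that deep minimax search typically does no better than guessing on the trees G(m,n), where a winning position offers m correct and n incorrect moves. This paper determines when the same holds for every way of using the horizon evaluations. We use Nau's model of independent errors, with moves listed in random order. For almost every error distribution and every m, there is a threshold $N_m$. If $n\ge N_m$, every decision rule becomes as poor as guessing as the depth grows. If $n<N_m$, the best rule becomes perfect. The threshold is $m^2\chi/\ln(1+\chi)+O(m)$, where $\chi$ is the chi-square divergence between the evaluations of won and lost positions.

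## I INTRODUCTION

A game-playing program usually searches to a limited depth, evaluates the positions found there, and backs up the values by minimaxing. Nau [9, 10] proved that this can be pathological. For almost every distribution of evaluation errors, and on all but finitely many of his trees G(m,n), the probability of a correct decision tends with increasing depth to that of a random move. Related effects were found by Beal [2] and Pearl [15]. Under conditions on the evaluation function, Nau [11] extended his result to trees of large constant branching factor. Later work is reviewed in [12].

These results leave open whether the fault lies with minimaxing, or whether deep evaluations simply say nothing about the right move. Delcher and Kasif [4] proposed Bayesian belief propagation as a remedy. In the other direction, Althöfer and Leader [1] proved pathology for general two-valued recursions with independent leaves. Nguyen and Ramanujan [13] proved it for strongly exploring Monte-Carlo tree search on trees with m = 1.

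This paper answers the question on G(m,n), for almost every error distribution and for all m and n. Either no rule is asymptotically better than guessing, or some rule is asymptotically perfect. The boundary between the two cases is located up to a relative error O(1/m).

Section II describes the model and Section III states the results. Section IV proves them, and Section V discusses what remains open.

## II THE MATHEMATICAL MODEL

We use the model of [9], described from the side of the player to move. A node has *type* W if that player has a forced win, and type L otherwise. The W nodes are Nau's critical nodes, and a correct decision is a move from such a node to an L node.

Let m and n be positive integers, and put $b=m+n$. In G(m,n):

1. a W node has m children of type L and n of type W;
2. an L node has b children of type W.

Evaluations lie in $\{0,\dots,r\}$, where $r\ge1$, and are independent given the types. After the scale is reversed at Min's nodes, they have distribution f at W nodes and $h(x)=f(r-x)$ at L nodes. The *probability vector* is $P=(f(0),\dots,f(r))$. Call P *positive* if all its entries are positive, and *admissible* if also $f\ne h$. Almost every P, in the sense of Lebesgue measure, is admissible. For admissible P, put
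$$\chi=\sum_x \frac{h(x)^2}{f(x)}-1=\sum_x \frac{f(x)^2}{h(x)}-1>0 .$$
For $0<\rho\le1$, the *dilution* $P^\rho$ has entries $\rho f(x)+(1-\rho)/(r+1)$. It results from keeping each evaluation with probability $\rho$ and otherwise replacing it by a uniform value.

The children of each node are listed in an independent, uniformly random order, so that the position of a move in the list does not reveal its type. A *depth d decision rule* receives the array of evaluations d levels below a W node and selects a child of that node. It may be randomized, may depend on m, n, P and d, and has unlimited computing power. Minimaxing with random tie-breaking is one such rule. Let $D^*_{m,n}(P,d)$ be the largest probability of a correct decision among all depth d rules.

## III RESULTS

Call G(m,n) *universally pathological* for P if, for every choice of a depth d rule for each d, the probability of a correct decision tends to $m/(m+n)$ as $d\to\infty$.

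**Theorem 1.** For every admissible P there are positive integers $N_1(P),N_2(P),\dots$ with the following properties.

1. If $n\ge N_m(P)$, then G(m,n) is universally pathological for P.
2. For almost every P, all m, and all $n<N_m(P)$,
$$\lim_{d\to\infty}D^*_{m,n}(P,d)=1 .$$
3. We have $N_1(P)=1$, $N_m(P)>m(m-1)$, and
$$N_m(P)=\frac{\chi}{\ln(1+\chi)}\,m^2+O(m),$$
where the implied constant depends only on P.

Part 1 extends the conclusion of Nau's theorem from minimaxing to every rule. Part 2 shows that, for almost every P, it extends to no other G(m,n). Below the threshold, the pathology that Nau found is due to minimaxing, and the same evaluations permit asymptotically perfect decisions. For example, a two-valued evaluation that is right 90% of the time has $N_m/m^2\to 3.39\ldots$.

The absence of an intermediate case comes from the next theorem. It says that any lasting advantage over guessing becomes certainty after an arbitrarily small improvement of the evaluation.

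**Theorem 2.** Let $m\ge2$, $n\ge1$ and $0<\rho<1$, and let P be positive. Either G(m,n) is universally pathological for $P^\rho$, or $D^*_{m,n}(P,d)\to1$.

A search may also follow selected lines beyond its nominal depth. To cover every such procedure, we let a rule see all evaluations at depths d through d′.

**Theorem 3.** Let P be admissible, and let $\lambda_0\in(0,1)$ solve $(1+\chi)\lambda_0e^{1-\lambda_0}=1$. There is a constant $K=K(P)$ such that the following hold for rules that see depths d through d′.

1. If $n\ge m^2/\lambda_0+Km$, the probability of a correct decision tends to $m/(m+n)$ as $d\to\infty$, uniformly over all $d'\ge d$ and all rules.
2. If $n\le m^2/\lambda_0-Km$, then for each $d\ge1$ the best rule is correct with probability tending to 1 as $d'\to\infty$.

Several ideas in the proofs come from elsewhere. The counting argument for $m^2\ge b$ is the analogue of the Kesten–Stigum bound in tree reconstruction; see [8]. The threshold arises from the approximate recursion $\alpha\mapsto e^{\alpha m^2/b}-1$. Similar exponential recursions govern belief propagation for hidden cliques and communities [5, 7], where side information enters through its chi-square divergence [16]. Theorem 2 rests on noise sensitivity [3], and on the principle, used for Boolean recursions in [1], that a nonlinear step strictly reduces correlation. Here that principle has to be proved for real-valued posterior probabilities whose distributions change from level to level.

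## IV PROOFS

### A. Likelihood ratios

Let $Q^W_d$ and $Q^L_d$ be the laws of the array of evaluations d levels below a node of type W or L. Let $\delta_d$ be their total variation distance. The best test between them has error probabilities summing to $1-\delta_d$.

Any two arrangements of the types below a node of given type differ by a tree automorphism. Hence, in studying an automorphism-invariant statistic, we may fix the arrangement. The evaluations are then independent.

For positive P, let $X=dQ^L_d/dQ^W_d$. If the children of a node have likelihood ratios $X_1,\dots,X_b$, then the node has likelihood ratio
$$X'=1/U,\qquad U=\binom bm^{-1}\sum_{|I|=m}\ \prod_{i\in I}X_i . \tag{1}$$
Write $p=m/b$ and $\lambda=m^2/b$.

**Lemma 1.**

(a) Every depth d rule is correct with probability within $m\delta_{d-1}$ of p. Also $D^*_{m,n}(P,d)\ge1-b(1-\delta_{d-1})$.

(b) For fixed m, P and d, the distance $\delta_d$ is nonincreasing in n.

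(c) If $m\ge2$ and $\limsup\delta_d=1$, then $\delta_d\to1$.

*Proof.* (a) Replace the arrays below the m correct children by samples of $Q^W_{d-1}$. This changes the joint law of the data and the set of correct moves by at most $m\delta_{d-1}$, and makes the two independent. For the second claim, apply the best test to each child and move to one declared L.

(b) By induction on d, the array for G(m,n+1) can be simulated from that for G(m,n) without knowing the root's type. Convert the array below each child, and insert an independent W array at a uniformly random position.

(c) Suppose a test has both error probabilities at most $\varepsilon<b^{-2}$. Declare a node W exactly when some child is declared L. The new errors are at most $\varepsilon^m$ at W nodes and $b\varepsilon$ at L nodes. After two steps both are at most $(b\varepsilon)^2$. Iteration drives them to 0. ∎

It therefore suffices to decide when $\delta_d\to0$ and when $\delta_d\to1$.

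### B. Locating the threshold

In this subsection $X,X_1,X_2,\dots$ are independent, each distributed as the likelihood ratio under $Q^W$. Let $\bar X_k$ be the mean of $X_1,\dots,X_k$. We have $\mathbb EX=1$. Put
$$\alpha=\mathbb EX^2-1,\qquad \beta=\mathbb EX^{-1}-1,\qquad \tau=\mathbb EX^3 .$$
Then $\delta\le\sqrt\alpha/2$ and $\alpha_0=\beta_0=\chi$. By (1), the values one level higher are
$$1+\alpha'=\mathbb EU^{-1},\qquad 1+\beta'=\mathbb EU^2,\qquad \tau'=\mathbb EU^{-2}.$$

**Lemma 2.** For each $B>0$ there is C such that, if $\alpha,\beta\le B$ and $Cp\le1$, then
$$\ln(1+\alpha'),\ \ln(1+\beta')\le\lambda\alpha(1+Cp),\qquad \ln\tau'\le C\lambda, \tag{2}$$
$$\ln(1+\alpha')\ge\lambda\alpha-C\lambda p\tau . \tag{3}$$

*Proof.* Implied constants depend only on B. Let $k=\lfloor b/m\rfloor$; taking $C\ge3$ ensures $k\ge3$. Choose m disjoint blocks of k indices uniformly at random. Given $X_1,\dots,X_b$, the product of the block means has expectation U. Jensen's inequality gives
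$$\mathbb EU^s\le(\mathbb E\bar X_k^s)^m\qquad(s=2,-1,-2). \tag{4}$$

Here $\mathbb E\bar X_k^2=1+\alpha/k$. Put $\phi_k=\mathbb E\bar X_k^{-1}-1$ and $\psi_k=\mathbb E\bar X_k^{-2}$. By convexity, $\psi_k$ is nonincreasing in k. By the inequality of arithmetic and geometric means, $\psi_{2j}\le(1+\phi_j)^2$. In particular $\psi_k\le(1+B)^2$ for $k\ge2$.

Let $R=X_2+\dots+X_k$. Exchangeability and $\mathbb E[(1-X_1)/(1+R)]=0$ give
$$\phi_k=k\,\mathbb E\frac{1-X_1}{X_1+R}=k\,\mathbb E\frac{(1-X_1)^2}{(X_1+R)(1+R)}\le\frac{k\alpha\psi_{k-1}}{(k-1)^2}.$$
Thus $\phi_k=O(1/k)$, and so $\psi_k=1+O(1/k)$. Substituting again gives $\phi_k\le(\alpha/k)(1+O(1/k))$. Since $m/k\le\lambda/(1-p)$, (4) yields (2).

For (3), let $v(x)=e^{-p(x-1)}$ and $V=\prod_{i\le b}v(X_i)$. By Cauchy–Schwarz,
$$\mathbb EU^{-1}\ge\frac{(\mathbb EV)^2}{\mathbb E\,UV^2}=\frac{(\mathbb Ev)^{2b}}{(\mathbb E\,Xv^2)^m(\mathbb Ev^2)^n},$$
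where v stands for v(X). Since $X\ge0$ and $\tau\ge1$, Taylor's theorem gives
$$\mathbb Ev=1+\tfrac12p^2\alpha+O(p^3\tau),\qquad \mathbb Ev^2=1+2p^2\alpha+O(p^3\tau),$$
$$\mathbb E\,Xv^2=1-2p\alpha+O(p^2\tau),\qquad 0\le\mathbb Ev-1=O(p^2).$$
Take logarithms, using $\ln(1+x)\ge x-x^2/2$ in the numerator and $\ln(1+x)\le x$ in the denominator. The result is at least
$$(bp^2+2mp-2np^2)\alpha-O(bp^3\tau).$$
Since $bp^2=mp=\lambda$ and $n\le b$, this proves (3). ∎

**Lemma 3.** Let P be admissible, and put $\lambda_c=\ln(1+\chi)/\chi\in(0,1)$. There is $K=K(P)$ such that $\delta_d\to0$ if $b\ge m^2/\lambda_c+Km$, and $\delta_d\to1$ if $b\le m^2/\lambda_c-Km$.

*Proof.* For the first claim, take C from Lemma 2 with $B=\chi$, and let $K>C$. Then
$$\tilde\lambda:=\lambda(1+Cp)\le m^2/(b-Cm)<\lambda_c .$$
Put $\gamma_d=\max(\alpha_d,\beta_d)$. If $\gamma_d\le\chi$, then (2) and convexity give
$$\gamma_{d+1}\le e^{\tilde\lambda\gamma_d}-1\le\frac{e^{\tilde\lambda\chi}-1}{\chi}\,\gamma_d .$$
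The last factor is less than 1, so $\gamma_d\to0$.

For the second claim it suffices to treat large m, since enlarging K afterwards makes the claim vacuous for small m. By Lemma 1(b) we may take $b=\lfloor m^2/\lambda_c-Km\rfloor$. For large m,
$$\lambda_c+\lambda_c^2K/m\le\lambda\le1,\qquad p\le1/m .$$
Put $\varepsilon_0=\lambda_c^2/3072$ and $B=\max(\chi,\,8/(\lambda_c\varepsilon_0))$. Take C from Lemma 2 for the bound $e^{2B}$.

*Growth of $\alpha$.* By (2) and induction, $\beta_d\le e^{2B}$ and $\tau_d\le\tau_*:=\max(\tau_0,e^C)$, up to and including the first d with $\alpha_d>B$. For $\alpha\ge\chi$, concavity gives $\lambda_c\alpha\ge\ln(1+\alpha)$. Hence, while $\chi\le\alpha_d\le B$, (3) gives
$$\ln(1+\alpha_{d+1})\ge\ln(1+\alpha_d)+(\lambda_c^2K\chi-C\tau_*)/m .$$
Choose K to make the last term positive. Then some level has $\alpha>B$ and $\tau\le\tau_*$.

*A good test.* One level higher, consider the sum of the children's likelihood ratios. Its means under the two types differ by $m\alpha$, and its variances are at most $b\alpha+m\tau_*$. Compare it with the midpoint of the means. By Chebyshev's inequality, both errors are at most
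$$\frac4{\lambda_cB}+\frac{4\tau_*}{mB^2},$$
which is at most $\varepsilon_0$ for large m.

*Amplification.* Given a test with both errors at most $\varepsilon\le\varepsilon_0$, count the children that it declares L. The count is a sum of independent indicators. Its variance is at most $b\varepsilon$, so its fourth central moment is at most $3b^2\varepsilon^2+b\varepsilon$. Its two means differ by at least m/2. The midpoint test therefore has errors at most
$$(4/m)^4(3b^2\varepsilon^2+b\varepsilon)=\frac{768\,\varepsilon^2}{\lambda^2}+\frac{256\,\varepsilon}{\lambda m^2}\le\frac\varepsilon2$$
for large m. Iterating gives $\delta_d\to1$. ∎

**Lemma 4.** Let P be admissible.

(a) If $m=1$, then $\delta_d\to0$.

(b) If $m^2\ge b$, then $\inf_d\delta_d>0$.

*Proof.* (a) Let $\xi(x)=(x-1)\ln x$ and $J_d=\mathbb E\xi(X)\ge0$. Here $U=\bar X_b$, so by (1) and convexity,
$$J_{d+1}=\mathbb E\,U\xi(1/U)=\mathbb E\xi(\bar X_b)\le\mathbb E\xi(\bar X_2).$$
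Since $\xi''(x)\ge1/x$,
$$\frac{\xi(x)+\xi(y)}2-\xi\Big(\frac{x+y}2\Big)\ge\frac{(x-y)^2}{8\max(x,y)}\ge\frac{(\sqrt x-\sqrt y)^2}8 .$$
Therefore
$$J_d-J_{d+1}\ge\big(1-(\mathbb E\sqrt X)^2\big)/4\ge\delta_d^2/4 .$$
The last step is Cauchy–Schwarz applied to $2\delta_d=\mathbb E[\,|\sqrt X-1|(\sqrt X+1)]$. Hence $\sum_d\delta_d^2\le4J_0<\infty$.

(b) By induction, the numbers of L nodes d levels below a W node and below an L node differ by exactly $m^d$. Fix x with $f(x)\ne h(x)$, and count the evaluations equal to x. The two means differ by $\Delta=|f(x)-h(x)|m^d$, and both variances are at most $b^d/4$. Center the count at the midpoint of the means and integrate it against $Q^W_d-Q^L_d$. Cauchy–Schwarz gives $\Delta^2\le\delta_d(b^d+\Delta^2)$, which proves the claim. ∎

### C. The all-or-nothing law

Fix $m\ge2$ and $n\ge1$. At each node put $\ell=\ln X$ and $q=X/(1+X)$. We call the evaluated nodes *leaves*, and measure heights from them.

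**Limit laws.** Let $\mu_d$ be the law of q under $(Q^W_d+Q^L_d)/2$. Under W and L, the variable q has laws $2(1-q)\mu_d$ and $2q\mu_d$, and $\delta_d=\int|2q-1|\,d\mu_d$. Every probability measure $\mu$ on [0,1] with mean 1/2 defines a pair of laws in this way. These measures form a compact metrizable space under weak convergence.

Passing from children to parent defines a map T on this space, with $\mu_{d+1}=T\mu_d$. Explicitly, let $A_L$ and $A_W$ be the densities of $(q_1,\dots,q_b)$ with respect to $\mu^{\otimes b}$ for the two types of parent. They are polynomials that do not depend on $\mu$, and
$$\int\varphi\,d(T\mu)=\int\frac{A_L+A_W}2\,\varphi\Big(\frac{A_L}{A_L+A_W}\Big)\,d\mu^{\otimes b}.$$
For continuous $\varphi$ the integrand, taken as 0 where $A_L+A_W=0$, is continuous. So T is continuous. Consequently the set $\Omega(P)$ of subsequential limits of $(\mu_d)$ is compact, and $T\Omega(P)=\Omega(P)$.

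**Orthogonal decomposition.** Fix an arrangement of types. A function $\varphi$ of the leaf evaluations has an Efron–Stein decomposition $\varphi=\sum_S\varphi_S$ over sets S of leaves [6; 14, Ch. 8]. The terms are orthogonal. Each $\varphi_S$ depends only on the coordinates in S, and has mean zero in each of them.

Let M be the averaging operator that keeps each coordinate with probability $\sqrt\rho$ and otherwise resamples it from its own law. It multiplies $\varphi_S$ by $\rho^{|S|/2}$. We use the General Hypercontractivity Theorem [14, Ch. 10] in the following form. For $\rho<1$ and positive P there is $\kappa\in(1,2)$, independent of the number of leaves, such that
$$\|M\varphi\|_2\le\|\varphi\|_\kappa . \tag{5}$$

Next, suppose an array Z is obtained from an array Z′ by dilution with factor $\rho$. Put $\hat\varphi=\mathbb E[\varphi(Z)\mid Z']$. Then
$$\operatorname{Var}\hat\varphi\le\sum_{S\ne\emptyset}\rho^{|S|}\|\varphi_S\|_2^2, \tag{6}$$
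where the decomposition is taken under the law of Z. Indeed, for one coordinate,
$$\operatorname{Var}\hat\varphi=\rho^2\operatorname{Var}\varphi(Z'),\qquad \operatorname{Var}\varphi(Z)\ge\rho\operatorname{Var}\varphi(Z').$$
So $\varphi\mapsto\hat\varphi$ preserves means and has norm at most $\sqrt\rho$ on functions of mean zero. Taking tensor products gives (6).

The next two lemmas make the following assumption.

> (A) P is positive, no measure in $\Omega(P)$ has an atom at 0 or 1, and some $\mu_*\in\Omega(P)$ is not the point mass at 1/2.

Let $\mathcal H$ be the class of continuously differentiable functions $H:\mathbb R\to\mathbb R$ such that $0<H'(s)\le e^{|s-t|}H'(t)$ for all s and t. This class is convex. For a node v, call a function *additive* if it is a sum of terms, each depending only on the leaves below one grandchild of v.

**Lemma 5.** Under (A), there are $\eta>0$ and an infinite set $\mathcal J$ of heights with the following property. For any node v of either type with height in $\mathcal J$, and any $H\in\mathcal H$, the squared $L^2$ distance from $H(\ell_v)$ to the additive functions is at least $\eta H'(0)^2$.

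*Proof.* Choose $j_i\to\infty$ with $\mu_{j_i}\to\mu_*$. We show that the heights $j_i+2$, for large i, will do.

Otherwise, along a subsequence on which the type of v is fixed, there are $H_i\in\mathcal H$ with $H_i(0)=0$ and $H_i'(0)=1$ whose distances tend to 0. We have $e^{-|s|}\le H_i'(s)\le e^{|s|}$. So we may assume that $H_i$ converges locally uniformly to a continuous, strictly increasing H.

By (A), the laws of $\ell$ at the grandchildren converge weakly on $\mathbb R$. The limits for the two types are mutually absolutely continuous. Their common support contains two points $s_0<s_1$.

Write $\ell_v=\Phi((\ell_u)_u)$, where u ranges over the grandchildren and the continuous function $\Phi$ is given by two steps of (1). Take distinct grandchildren u and u′, and independently resample the leaves below each. Form the mixed difference
$$(\text{both resampled})-(\text{only }u)-(\text{only }u')+(\text{neither}).$$
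This annihilates additive functions. So for $H_i\circ\Phi$ its $L^2$ norm is at most four times the distance, and tends to 0. The mixed difference of $H\circ\Phi$ therefore vanishes almost surely under the limit law. By continuity it vanishes on the whole support.

Start with all coordinates equal to $s_0$. By symmetry, the effect of raising one coordinate to $s_1$ does not depend on which is raised. The vanishing of the mixed differences shows that the value of $H\circ\Phi$ after raising two does not depend on the pair. Since H is injective, the same is true of $\Phi$.

We show that this is false. Put
$$z=e^{s_1-s_0}-1>0,\qquad y=\frac1{1+pz},\qquad p_2=\frac{m(m-1)}{b(b-1)}\le p^2<p .$$
Raising two grandchildren with different parents multiplies each parent's likelihood ratio by y. It therefore multiplies U at v by
$$1+2p(y-1)+p_2(y-1)^2 .$$
Raising two siblings multiplies their parent's ratio by $1/(1+2pz+p_2z^2)\ge y^2$. It therefore multiplies U at v by at least
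$$1+p(y^2-1)=1+2p(y-1)+p(y-1)^2 ,$$
which is strictly larger. ∎

**Lemma 6.** Assume (A), and let $0<\rho<1$. Let q be the value at a root of height d and of either type. Then, as $d\to\infty$,
$$\sum_{S\ne\emptyset}\rho^{|S|}\|q_S\|_2^2\to0 .$$

*Proof.* For a node v, let $S_v$ be the part of S below v. Apply M only to the leaves not below v, obtaining
$$H_v=\sum_S\rho^{|S\setminus S_v|/2}\,q_S .$$
We regard $H_v$ as a function of the leaves below v, with the outside leaves as a random parameter. Variances, norms and distances involving $H_v$ are conditional on this parameter, and $\mathbb E$ averages over it. We use $\sum_S\|q_S\|_2^2\le1$ throughout.

*Step 1: the form of $H_v$.* Fix the outside leaves. By (1), each step from v toward the root has the form $X\mapsto1/(c+c'X)$ with $c,c'>0$. Hence
$$q=\frac{c_1X_v+c_2}{c_3X_v+c_4}$$
with nonnegative coefficients. The determinant is nonzero, and its sign depends only on the depth of v. The logarithmic derivative of $|dq/d\ell_v|$ with respect to $\ell_v$ is $1-2c_3X_v/(c_3X_v+c_4)$, which lies in $[-1,1]$.

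Since $\mathcal H$ is convex, $H_v$ is a function of $\ell_v$ that belongs to $\mathcal H$ up to sign. Put $a_v=|H_v'(0)|$.

*Step 2: the variance on one level.* If S meets the subtrees of k nodes of height j, then $|S\setminus S_v|\ge k-1$ for each of them. Summing over the nodes v of height j gives
$$\sum_v\mathbb E\operatorname{Var}H_v=\sum_S\|q_S\|_2^2\sum_{v:\,S_v\ne\emptyset}\rho^{|S\setminus S_v|}\le C_1:=\sup_{k\ge1}k\rho^{k-1}. \tag{7}$$

*Step 3: a level with small derivatives.* The expected squared distance from $H_v$ to the additive functions is
$$\sum\rho^{|S\setminus S_v|}\|q_S\|_2^2,$$
summed over the sets S that meet the subtrees of at least two grandchildren of v. We bound the total of this quantity over all nodes v of all heights.

Fix S, and call a node a *fork* if S meets the subtrees of at least two of its children. Each v to which S contributes is either a fork or the parent of a fork with the same $S_v$. There are fewer than $|S|$ forks. Those with $|S_v|>|S|/2$ lie on one path and have distinct values of $|S_v|$. So the total coefficient of $\|q_S\|_2^2$ is at most
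$$2\Big(\frac1{1-\rho}+|S|\rho^{|S|/2}\Big)\le C_2,$$
where $C_2$ depends only on $\rho$.

By Lemma 5, the sum of $\mathbb Ea_v^2$ over all nodes with height in $\mathcal J$ is at most $C_2/\eta$. Since $\mathcal J$ is infinite, there are heights $j(d)\le d$ such that
$$\sum_{v\text{ of height }j(d)}\mathbb Ea_v^2\to0 . \tag{8}$$

*Step 4: the tails.* Let $0<\varepsilon<1/2$. By (A), the laws of $\ell$ are tight. So there is R such that $\Pr(|\ell_v|>R)\le\varepsilon$ for all heights and both types.

Write $H_v=H^0+H^1$, where $H^0$ is $H_v$ evaluated at $\ell_v$ clipped to $[-R,R]$. Then $\operatorname{Var}H^0\le e^{2R}a_v^2$. Both parts are monotone in $\ell_v$ in the same direction, so their covariance is nonnegative and $\operatorname{Var}H^1\le\operatorname{Var}H_v$.

The function $H^1$ vanishes outside an event of probability at most $\varepsilon$. Its squared mean is thus at most $\varepsilon\|H^1\|_2^2$, and so $\|H^1\|_2^2\le2\operatorname{Var}H_v$. Now let M act on the leaves below v. By (5) and Hölder's inequality,
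$$\operatorname{Var}(MH_v)\le2\operatorname{Var}H^0+2\|H^1\|_\kappa^2\le2e^{2R}a_v^2+4\varepsilon^{2/\kappa-1}\operatorname{Var}H_v .$$

Every nonempty S meets the subtree of some node of height j(d). Hence the sum in the lemma is at most $\sum_v\mathbb E\operatorname{Var}(MH_v)$, taken over these nodes. By (7) and (8), its upper limit is at most $4C_1\varepsilon^{2/\kappa-1}$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 2.** We prove that
$$\delta_d(P^\rho)\not\to0\quad\text{implies}\quad\delta_d(P)\to1 . \tag{9}$$
The theorem then follows from Lemma 1(a). By Lemma 1(c), it is enough to show that $\limsup\delta_d(P)=1$.

For a measure $\mu$, let $w(\mu)=2\mu\{0\}$ and $u(\mu)=2\mu\{1\}$. These are the probabilities that a W node and an L node, respectively, are identified with certainty. A W node is so identified exactly when one of its L children is. An L node is so identified exactly when at least n+1 of its children are. Thus
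$$w(T\mu)=1-(1-u(\mu))^m,\qquad u(T\mu)=\Pr\big(\mathrm{Bin}(b,w(\mu))\ge n+1\big). \tag{10}$$
It follows that $w(T^2\mu)=F(w(\mu))$ for a polynomial F that is nondecreasing on [0,1]. Since $F(x)=O(x^2)$ at 0, it has only finitely many fixed points.

For $\rho\le t\le1$, let $w_t$ be the maximum of w on $\Omega(P^t)$. It is attained because w is upper semicontinuous. Since $T^2\Omega(P^t)=\Omega(P^t)$, we have $F(w_t)=w_t$.

*Case 1: $w_\rho=0$.* By (10) and $T\Omega=\Omega$, the function u also vanishes on $\Omega(P^\rho)$. So $P^\rho$ satisfies (A).

Let q be the root statistic for $P^\rho$. Then $\hat q$ is an automorphism-invariant statistic of the undiluted evaluations. By (6) and Lemma 6, its variance tends to 0 under both types. Its two means differ by
$$\int q\,\big(2q-2(1-q)\big)\,d\mu_d=4\operatorname{Var}_{\mu_d}q .$$
Along a subsequence this tends to $4\operatorname{Var}_{\mu_*}q>0$. Chebyshev's inequality gives $\limsup\delta_d(P)=1$.

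*Case 2: $w_\rho>0$.* We claim that, for $\rho\le t<t'\le1$,
$$w_{t'}\ge w_t+(1-t/t')\,w_t(1-w_t). \tag{11}$$

Take depths along which the laws for $P^t$ converge to a maximizer of w. Let $\varepsilon_i\to0$ slowly enough that the events $A_i=\{q\le\varepsilon_i\}$ have probabilities $\pi_i\to w_t$ under W. Their probabilities under L tend to 0.

Given evaluations with vector $P^{t'}$, make two independent dilutions with factor $t/t'$, and accept if either lies in $A_i$. Under L, the acceptance probability tends to 0. Under W, by (6), it equals
$$2\pi_i-\pi_i^2-\operatorname{Var}\hat 1_{A_i}\ge\pi_i+(1-t/t')\pi_i(1-\pi_i).$$
For any test and any $\varepsilon>0$, with q now computed for $P^{t'}$,
$$Q^W(\text{accept})\le Q^W(q\le\varepsilon)+Q^L(\text{accept})/\varepsilon .$$
Pass to a subsequence along which the laws for $P^{t'}$ converge, and then let $\varepsilon\to0$. This proves (11).

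If $w_1<1$, then (11) makes $w_t$ strictly increasing on $[\rho,1]$. That would give F infinitely many fixed points. So $w_1=1$, and hence $\limsup\delta_d(P)=1$. ∎

### D. The remaining theorems

**Proof of Theorem 1.** Let $N_m(P)$ be the least n for which $\delta_d\to0$. It is finite by Lemma 3. Part 1 follows from Lemma 1(a) and (b).

Lemma 3 gives the asymptotic formula in part 3, and Lemma 4(a) gives $N_1=1$. If $n\le m(m-1)$, then $m^2\ge b$, so Lemma 4(b) gives $N_m>m(m-1)$.

For part 2, fix $m\ge2$ and n. Consider the positive vectors P for which $\delta_d$ tends neither to 0 nor to 1. They form a Borel set, since each $\delta_d$ is continuous in P. By (9), this set contains at most one point on each ray from the uniform vector. Integration in polar coordinates shows that it has measure zero.

Discard these countably many null sets. For every remaining admissible P, the inequality $n<N_m(P)$ implies $\delta_d\to1$. Lemma 1(a) completes the proof. ∎

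**Proof of Theorem 3.** At a node whose own evaluation is seen, the ratio (1) is multiplied by the likelihood ratio of that evaluation. The two factors are independent given the type. Thus $1+\alpha'$ and $1+\beta'$ are multiplied by $1+\chi$, and $\tau'$ by $\tau_0$. Call this an *enriched* step.

The laws at the children of the root result from $d'-d$ enriched steps followed by $d-1$ ordinary steps. Lemma 1(a), Lemma 1(b) and Lemma 2 apply to these laws with the same proofs. Put $B_0=1/\lambda_0-1$. The definition of $\lambda_0$ says that
$$\ln(1+\chi)+\lambda_0\alpha\ge\ln(1+\alpha)\qquad(\alpha\ge0), \tag{12}$$
with tangency at $\alpha=B_0$. In particular $\chi\le B_0$.

In part 1, take C from Lemma 2 for the bound $B_0$. For $K\ge C$ we have $\lambda(1+Cp)\le\lambda_0$. By (2) and the case of equality in (12), enriched steps preserve the bound $\max(\alpha,\beta)\le B_0$. Each ordinary step then multiplies $\max(\alpha,\beta)$ by at most $(e^{\lambda_0B_0}-1)/B_0$, which is less than 1. Lemma 1(a) gives the claim, uniformly in d′.

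In part 2, repeat the second half of the proof of Lemma 3 with $\lambda_0$ in place of $\lambda_c$, using enriched steps in the growth stage. The bounds on $\beta$ and $\tau$ become $(1+\chi)e^{2B}$ and $\tau_*=\tau_0e^C$, with C taken for the former bound. By (3) and (12), each step with $\chi\le\alpha\le B$ raises $\ln(1+\alpha)$ by at least $(\lambda_0^2K\chi-C\tau_*)/m$. So, for K large, $\alpha$ exceeds B after some number j of enriched steps.

The testing and amplification stages are unchanged. They give tests for the children of the root that use only depths $d'-j$ through d′, with errors tending to 0 as $d'\to\infty$. These depths are visible once $d'\ge d+j$. ∎

## V CONCLUSIONS

Pathology on G(m,n) has two different causes. When correct moves are scarce, the evaluations at a distant horizon carry vanishing information about the decision, and no substitute for minimaxing can help. Otherwise, for almost every probability vector, they identify a correct move with probability tending to 1. For large branching factor b, the change occurs at about $\sqrt{b\ln(1+\chi)/\chi}$ correct moves per winning position.

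We have not determined the linear term of $N_m$, or the behavior at the exceptional probability vectors. The proof of Theorem 2 uses the fact that all subtrees of one type and height are isomorphic, and it makes no claim about irregular trees or dependent errors.

## REFERENCES

1. Althöfer, I., and Leader, I. Correlation of Boolean functions and pathology in recursion trees. *SIAM J. Discrete Math.* 8 (1995), 526-535.

2. Beal, D. F. An analysis of minimax. *Advances in Computer Chess 2* (1980), 103-109.

3. Benjamini, I., Kalai, G., and Schramm, O. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90 (1999), 5-43.

4. Delcher, A. L., and Kasif, S. Improved decision-making in game trees: recovering from pathology. *Proc. AAAI* (1992).

5. Deshpande, Y., and Montanari, A. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Found. Comput. Math.* 15 (2015), 1069-1128.

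6. Efron, B., and Stein, C. The jackknife estimate of variance. *Ann. Statist.* 9 (1981), 586-596.

7. Hajek, B., Wu, Y., and Xu, J. Recovering a hidden community beyond the Kesten-Stigum threshold in $O(|E|\log^*|V|)$ time. arXiv:1510.02786 (2015).

8. Janson, S., and Mossel, E. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* 32 (2004), 2630-2649.

9. Nau, D. S. Pathology on game trees: a summary of results. *Proc. AAAI* (1980).

10. Nau, D. S. Decision quality as a function of search depth on game trees. *J. ACM* 30 (1983), 687-708.

11. Nau, D. S. Pathology on game trees revisited, and an alternative to minimaxing. *Artif. Intel.* 21 (1983), 221-244.

12. Nau, D. S., Luštrek, M., Parker, A., Bratko, I., and Gams, M. When is it better not to look ahead? *Artif. Intel.* 174 (2010), 1323-1338.

13. Nguyen, K. P. N., and Ramanujan, R. Lookahead pathology in Monte-Carlo tree search. *Proc. ICAPS* (2024); arXiv:2212.05208.

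14. O'Donnell, R. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

15. Pearl, J. On the nature of pathology in game searching. *Artif. Intel.* 20 (1983), 427-453.

16. Saad, H., and Nosratinia, A. Recovering a single community with side information. arXiv:1809.01738 (2018).
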